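\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{A Counting Proof of the Asymptotic Optimality of Greedy Index
Assignment for Multiple Description Lattice Vector Quantizers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Huang and Wu gave a greedy index assignment for multiple description
lattice vector quantizers (MDLVQ). Their main theorem says that, in the
high resolution model with an averaging decoder and geometrically similar
lattices, it is optimal as the sublattice index $N$ tends to infinity,
for any number of descriptions $K\ge 2$, any dimension $L$ and any loss
probability. We give a short and complete proof. Up to a common term, the
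greedy distortion is the integral of a sum of positive parts, and the
distortion of every assignment is at least the integral of the positive
part of the sum. One lattice point estimate shows that the summands have
the same sign outside a short interval, and the theorem follows.

The proof covers competing assignments that are not shift invariant. For
fixed $K$ and lattice shape it bounds the relative loss by
$O(N^{-2/(L(K-1))})$ and yields the known asymptotic distortion formula.
The same comparison proves in a few lines the theorem of Huang and Wu on
exact optimality for $K=2$ with a centric, $S$-similar sublattice.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A multiple description code sends a signal in several packets, so that
any packets that arrive give a useful reconstruction. In a multiple
description lattice vector quantizer (MDLVQ), the signal is rounded to a
fine lattice $\Lambda$, and the rounded point is labeled by a $K$-tuple
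of points of a sublattice $\Lambda_s$ of index $N$. Each packet carries
one entry of the label. The labeling, or index assignment, must be
injective, and it should keep all entries close to the labeled point.

Index assignment goes back to Vaishampayan \cite{V93}. Vaishampayan,
Sloane and Servetto treated lattices with $K=2$ \cite{VSS}. Diggavi
{\it et al.} \cite{DSV} and, for general $K$, {\O}stergaard {\it et al.}
\cite{OJH} computed assignments by solving finite matching problems. The
principle of using the most tightly clustered tuples comes from these
works. Huang and Wu \cite{HW} replaced the matching by a greedy rule:
send each point to the nearest possible centroid of a tuple, and use the
tightest tuples with that centroid. Their main theorem (Theorem~1 of
\cite{HW}) is that this rule is optimal as $N\to\infty$.

The argument in \cite{HW} expands the spread of a tuple into $K-1$ terms
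involving partial sums. It approximates each term by the distance to an
$i$th nearest lattice point, and ranks the resulting $(K-1)$-tuples of
integers. The errors of these approximations, and their effect on the
comparison with other assignments, are not estimated. The distortion is
then evaluated through a Dirichlet integral, and exact optimality for
$K=2$ is derived separately from three lemmas.

The closest later work is that of Zhang and coauthors. Zhang,
{\O}stergaard, Klejsa and Kleijn expressed the asymptotic side distortion
by the second moment of a sphere of dimension $L(K-1)$ \cite{ZOKK,ZKKa}.
For $L=1$, Zhang, Klejsa and Kleijn identified the tuples of a given
centroid with a translate of the lattice $A_{K-1}$ \cite{ZKK}. We use
this geometric picture, and claim neither it nor the distortion formula
as new. There is also a very short optimality proof in \cite{ZKK}, but it
concerns a different scalar system, whose side quantizers are staggered
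so that all centroids are exactly equivalent. In the system of \cite{HW},
different centroids serve different numbers of points and have tuples of
different spreads, and this is the difficulty to be overcome.

In this paper we overcome it by counting labels rather than ranking them.
For each centroid and each radius $r$, we record the number of points to
be labeled minus the number of tuples of radius at most $r$. The greedy
rule can lose only at radii where one centroid is short of tuples while
another has some to spare. The elementary estimate of a lattice point
count by a volume confines such radii to a short interval. No partial
sums, ranking of integer tuples or Dirichlet integrals are needed, and no
lemma of \cite{HW} is assumed.

Section \ref{sec:prelim} states the problem and the counting estimate.
Section \ref{sec:alg} describes the algorithm. Section \ref{sec:asym}
proves the main theorem. The next two sections are supplements on which
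that proof does not depend: Section \ref{sec:two} treats finite $N$ for
$K=2$, and Section \ref{sec:source} replaces the high resolution weights
by those of a fixed source when $N^{K/(K-1)}$ times the central cell
volume tends to zero. Section \ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Lattice and Sublattice}

Fix $K\ge2$ and a lattice $\Lambda_0$ of full rank in $\mathbb{R}^L$.
Throughout, $\Lambda_s\subset\Lambda$ are lattices geometrically similar
to $\Lambda_0$, whose Voronoi cells have volumes $N\nu$ and $\nu$
respectively. Constants implied by $O(\cdot)$ depend only on $K$ and
$\Lambda_0$. We write $|x|$ for the Euclidean norm, $\|x\|^2=|x|^2/L$,
and $y^+=\max(y,0)$. Our one geometric tool is Gauss's classical way of
counting lattice points.

\begin{lemma}
\label{lem:gauss}
Let $\Gamma$ be a lattice of full rank in an $m$-dimensional Euclidean
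space, with cell volume $v$ and covering radius $h$. Let $C$ be a compact
convex set containing a ball of radius $w>0$. Then any translate of
$\Gamma$ has at most $(1+h/w)^m\vol(C)/v$ points in $C$. If $h<w$, it has
at least $(1-h/w)^m\vol(C)/v$ points in the interior $C^\circ$.
\end{lemma}
\begin{IEEEproof}
Put the origin at the center of the ball and let $\epsilon=h/w$, so that
$\epsilon C$ contains every vector of length at most $h$. By convexity,
the Voronoi cells of the points in $C$ lie in $(1+\epsilon)C$, and those
of the points in $C^\circ$ cover $(1-\epsilon)C^\circ$ if $\epsilon<1$.
Compare volumes.
\end{IEEEproof}

\subsection{Distortion of MDLVQ}

The centroid $\mu(t)$ and the radius $\sigma(t)\ge0$ of a tuple
$t=(t_1,\dots,t_K)\in\Lambda_s^K$ are given by
\[
\mu(t)=\frac1K\sum_{k=1}^K t_k,\qquad
\sigma(t)^2=\frac1K\sum_{k=1}^K\|t_k-\mu(t)\|^2 .
\]
An index assignment is any injection $\alpha:\Lambda\to\Lambda_s^K$.
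Descriptions are lost independently with probability $p$. The decoder
inverts $\alpha$ if all of them arrive, and averages them if only some
do. We take $0<p<1$, since otherwise the choice of $\alpha$ is
immaterial. The objective of \cite{HW} is
\begin{equation}
\label{eq:D}
D=(1-p^K)d_c+\zeta_2\,d_s(\alpha)+p^KE\|X\|^2 ,
\end{equation}
where $X$ is the source and the central distortion $d_c$ does not depend
on $\alpha$. The side distortion $d_s(\alpha)$ is the mean over
$\lambda\in\Lambda$ of the cost
\begin{equation}
\label{eq:cost}
c_\alpha(\lambda)=\sigma(\alpha(\lambda))^2
+\zeta\,\|\lambda-\mu(\alpha(\lambda))\|^2 .
\end{equation}
Here $\zeta=\zeta_1/\zeta_2$, with
\[
\zeta_1=\sum_{k=1}^{K-1}\binom Kk(1-p)^kp^{K-k},\qquad
\zeta_2=\sum_{k=1}^{K-1}\binom Kk(1-p)^kp^{K-k}\frac{K-k}{(K-1)k}.
\]
All we use about these numbers is that $1\le\zeta\le(K-1)^2$, which is
seen term by term.

\subsection{Optimal Index Assignment}

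The analysis in \cite{HW} is made under the high resolution assumption,
by which central lattice points are weighted equally. Accordingly we set
\begin{equation}
\label{eq:ds}
d_s(\alpha)=\liminf_{R\to\infty}\frac1{|\Lambda(R)|}
\sum_{\lambda\in\Lambda(R)}c_\alpha(\lambda),\qquad
\Lambda(R)=\{\lambda\in\Lambda:\|\lambda\|\le R\},
\end{equation}
and $d_s^*=\inf_\alpha d_s(\alpha)$, the infimum being over all
injections. By Lemma \ref{lem:gauss}, the cosets of any sublattice have
asymptotically equal shares of $\Lambda(R)$. So for a shift invariant
assignment, (\ref{eq:ds}) is the usual average over one period.

\section{Index Assignment Algorithm}
\label{sec:alg}

\subsection{The Greedy Assignment}

The centroids of tuples are the points of the $K$-fraction lattice
$\Lambda_{s/K}=\frac1K\Lambda_s$; the point $\tau$ is the centroid of
$(K\tau,0,\dots,0)$. Attach every $\lambda\in\Lambda$ to a nearest
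$\tau\in\Lambda_{s/K}$. Let $C_\tau$ be the set of points attached to
$\tau$, and let $N_\tau=|C_\tau|$. The greedy assignment $\gamma$ of
\cite{HW} labels the points of $C_\tau$, in any order, by $N_\tau$ tuples
of smallest radius among those with centroid $\tau$. All choices,
including the breaking of ties, are made to commute with shifts by
$\Lambda_s$, and are otherwise arbitrary.

Below, $\sum_\tau$ runs over representatives of the $K^L$ cosets of
$\Lambda_s$ in $\Lambda_{s/K}$. The corresponding sets $C_\tau$ together
contain one point of each coset of $\Lambda_s$ in $\Lambda$, so
$\sum_\tau N_\tau=N$.

\subsection{Counting Points and Labels}

Let $M_\tau(r)$ be the number of tuples with centroid $\tau$ and radius
at most $r$. Like $N_\tau$, it depends only on the coset of $\tau$. Put
$n=L(K-1)$, and let $B_n$ be the volume of the $n$-dimensional unit ball.

\begin{property}
\label{prop:count}
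Scale the lattices so that $N\nu=1$, and let $a=B_n(KL)^{n/2}K^{-L/2}$.
For all $\tau\in\Lambda_{s/K}$ and $r>0$,
\[
N_\tau=N/K^L+O(N^{1-1/L}),\qquad
M_\tau(r)=ar^n+O\big((1+r)^{n-1}\big).
\]
\end{property}
\begin{IEEEproof}
Up to isometry, $\Lambda_s$ is now independent of $N$. A Voronoi cell of
$\Lambda_{s/K}$ has a fixed shape and volume $K^{-L}$, while $\Lambda$
has cell volume $1/N$ and covering radius $O(N^{-1/L})$. Lemma
\ref{lem:gauss} gives the first estimate.

The tuples of sum zero form a lattice $\Gamma$, fixed up to isometry, in
the $n$-dimensional space $H=\{x\in(\mathbb{R}^L)^K:\sum_kx_k=0\}$. The
vectors $t-(\tau,\dots,\tau)$ with $\mu(t)=\tau$ form a translate of
$\Gamma$ in $H$, and $M_\tau(r)$ counts those of Euclidean length at most
$r\sqrt{KL}$. Lemma \ref{lem:gauss} gives the second estimate, because
$\Gamma$ has cell volume $K^{L/2}$. Indeed, its Gram matrix is the
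Kronecker product of that of $\Lambda_s$, of determinant $1$, and that of
the vectors $e_k-e_K\in\mathbb{R}^K$, $k<K$, of determinant $K$.
\end{IEEEproof}

\section{Asymptotic Optimality}
\label{sec:asym}

\subsection{Comparison with an Arbitrary Assignment}

Define the {\it shortage} at the centroid $\tau$ and the radius $r$ by
\[
s_\tau(r)=N_\tau-M_\tau(r).
\]
Let $\delta(\lambda)=\min_{\tau\in\Lambda_{s/K}}\|\lambda-\tau\|$. This
function is periodic; let $d_0$ be the mean of $\zeta\delta(\lambda)^2$
over $\Lambda$.

\begin{lemma}
\label{lem:main}
For every $N$ and every index assignment $\alpha$,
\begin{align}
d_s(\gamma)&=d_0+\frac1N\int_0^\infty
\sum_\tau\big(s_\tau(r)\big)^+\,2r\,dr, \label{eq:greedy}\\
d_s(\alpha)&\ge d_0+\frac1N\int_0^\infty
\Big(\sum_\tau s_\tau(r)\Big)^+\,2r\,dr. \label{eq:any}
\end{align}
\end{lemma}
\begin{IEEEproof}
Call $c_\alpha(\lambda)-\zeta\delta(\lambda)^2$ the excess of $\lambda$.
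It is at least the squared radius of the label of $\lambda$, with
equality for $\gamma$. The mean excess over a finite set of points is
$\int_0^\infty f(r)\,2r\,dr$, where $f(r)$ is the fraction of the points
whose excess is greater than $r^2$.

Under $\gamma$, exactly $(s_\tau(r))^+$ points of $C_\tau$ receive a
label of radius greater than $r$. This gives (\ref{eq:greedy}).

For an arbitrary $\alpha$, fix $r$ and consider a point of $\Lambda(R)$
with excess at most $r^2$. Its label has radius at most $r$. By
(\ref{eq:cost}) and $\zeta\ge1$, the centroid of the label has norm at
most $R+r+\max\delta$. As $R\to\infty$, each coset $\tau+\Lambda_s$
contains $(1+o(1))|\Lambda(R)|/N$ centroids within this bound, by Lemma
\ref{lem:gauss}, and each of them offers $M_\tau(r)$ such labels. No
label is used twice, so the fraction $f(r)$ for $\Lambda(R)$ satisfies
\[
f(r)\ge1-\frac1N\sum_\tau M_\tau(r)-o(1)
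=\frac1N\sum_\tau s_\tau(r)-o(1).
\]
Since also $f(r)\ge0$, Fatou's lemma gives (\ref{eq:any}).
\end{IEEEproof}

The two integrands agree unless two of the shortages have opposite signs.
It remains to see that this rarely happens.

\subsection{The Main Theorem}

Let $G_n=B_n^{-2/n}/(n+2)$ be the normalized second moment of an
$n$-dimensional ball.

\begin{theorem}
\label{th:main}
Fix $K\ge2$ and the shape $\Lambda_0$ of the lattices. In the high
resolution model (\ref{eq:ds}), the greedy assignment is asymptotically
optimal among all index assignments. More precisely, as $N\to\infty$,
uniformly in $\nu$ and $0<p<1$,
\begin{gather}
0\le d_s(\gamma)-d_s^*=O\big((N\nu)^{2/L}\big), \label{eq:gap}\\
d_s(\gamma)=(K-1)K^{-\frac K{K-1}}\,G_n\,N^{2/n}(N\nu)^{2/L}
\big(1+O(N^{-1/n})\big), \label{eq:formula}
\end{gather}
where $n=L(K-1)$. In particular, $d_s(\gamma)/d_s^*=1+O(N^{-2/n})$.
\end{theorem}
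\begin{IEEEproof}
Both statements are invariant under scaling, so let $N\nu=1$. Define
$\rho$ by $a\rho^n=N/K^L$. Since $n\ge L$, we have
$N^{-1/L}\le N^{-1/n}=O(1/\rho)$, and Property \ref{prop:count} gives,
for every $\tau$,
\begin{equation}
\label{eq:short}
\frac{K^L}{N}\,s_\tau(r)=1-(r/\rho)^n+O(1/\rho),\qquad 0<r\le2\rho .
\end{equation}
Now $|1-x^n|\ge|1-x|$ for $x\ge0$, and $s_\tau$ is nonincreasing. Hence
there is a constant $b$ such that, for large $N$, all shortages are
positive when $r\le\rho-b$ and all are negative when $r\ge\rho+b$. The
integrands of Lemma \ref{lem:main} thus agree outside an interval of
length $2b$. Inside it, $s_\tau(r)/N=O(1/\rho)$ and $2r=O(\rho)$.
Therefore $d_s(\gamma)-d_s^*=O(1)$, which is (\ref{eq:gap}).

Substituting (\ref{eq:short}) into (\ref{eq:greedy}) and using
$d_0=O(1)$, we get
\[
d_s(\gamma)=\int_0^\rho\big(1-(r/\rho)^n\big)\,2r\,dr+O(\rho)
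=\frac n{n+2}\,\rho^2+O(\rho).
\]
This is (\ref{eq:formula}), because
$\rho^2=L^{-1}K^{-K/(K-1)}(N/B_n)^{2/n}$.
\end{IEEEproof}

Remark IV.1: The other terms of (\ref{eq:D}) are nonnegative and do not
depend on $\alpha$, so the relative loss in $D$ is also $O(N^{-2/n})$.
The constant written $G_L\Phi_{K-1,L}$ in \cite{HW} simplifies to $G_n$.
Thus (\ref{eq:formula}) is the distortion formula of \cite{HW}, in the
form found in \cite{ZOKK,ZKKa}, with an error term.

Remark IV.2: The lower bound has to involve both terms of
(\ref{eq:cost}), as the excess does. The first term alone vanishes for
any injection of $\Lambda$ into the tuples with $K$ equal entries.

\section{Non-asymptotic Optimality for $K=2$}
\label{sec:two}

Lemma \ref{lem:main} also gives the finite $N$ theorem of \cite{HW}. Let
$K=2$. Let $V$ be the Voronoi cell of $\Lambda_s$ at the origin, with
part of its boundary removed so that its shifts by $\Lambda_s$ partition
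the space, and break ties by taking $C_\tau=\Lambda\cap(\tau+V/2)$. This
convention has no effect when $\Lambda_s$ is clean, that is, when no
point of $\Lambda$ lies on the boundary of $V$. The next two notions are
from \cite{HW}.

\begin{definition}
The sublattice is {\it centric} if no point of $\Lambda$ outside $V$ is
closer to the origin than a point of $\Lambda$ in $V$. It is
{\it $S$-similar} if, for each $\tau\in\Lambda_{s/2}$, some rotation and
scaling about $\tau$ maps $\Lambda$ onto $\Lambda_s$.
\end{definition}

\begin{theorem}
\label{th:two}
If $K=2$ and the sublattice is centric and $S$-similar, then, with ties
broken as above, $d_s(\gamma)=d_s^*$.
\end{theorem}
\begin{IEEEproof}
The pairs with centroid $\tau$ are $(t,2\tau-t)$ with $t\in\Lambda_s$,
and their radii are $\|t-\tau\|$. The scale factor of an $S$-similarity
must be $\beta=N^{1/L}$, so
\[
M_\tau(r)=|\{\lambda\in\Lambda:\|\lambda-\tau\|\le r/\beta\}|.
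\]
Let $2r_0$ be the largest norm $\|\cdot\|$ in $\Lambda\cap V$. For
$\lambda\in\Lambda$, the point $2(\lambda-\tau)$ belongs to $\Lambda$,
and it lies in $V$ exactly when $\lambda\in C_\tau$. As the sublattice is
centric, $\|\lambda-\tau\|\le r_0$ on $C_\tau$ and
$\|\lambda-\tau\|\ge r_0$ off $C_\tau$. So all shortages are nonnegative
for $r<\beta r_0$ and nonpositive for $r\ge\beta r_0$, and the integrals
in Lemma \ref{lem:main} are equal.
\end{IEEEproof}

\section{Optimality for a Fixed Source}
\label{sec:source}

Before the high resolution assumption is made, the side distortion in
\cite{HW} is $\sum_\lambda c_\alpha(\lambda)P(\lambda)=E\,c_\alpha(Q(X))$,
where $Q$ rounds to the nearest point of $\Lambda$. We check that Theorem
\ref{th:main} carries over to these weights when the radii of the greedy
labels, which are $O((N^{K/(K-1)}\nu)^{1/L})$, tend to zero.

\begin{theorem}
\label{th:source}
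Fix $K$, $\Lambda_0$ and a source $X$ with a probability density. If
$N\to\infty$ and $N^{K/(K-1)}\nu\to0$, then both $E\,c_\gamma(Q(X))$ and
$\inf_\alpha E\,c_\alpha(Q(X))$ equal $(1+o(1))\,d_s(\gamma)$.
\end{theorem}
\begin{IEEEproof}
Let $\rho$ be as before. By hypothesis we can choose $\ell$ with
$\ell/\rho\to\infty$ and $\ell(N\nu)^{1/L}\to0$. Tile the space by cubes
of side $\ell(N\nu)^{1/L}$, and replace the density by its average on
each cube. This changes it by $o(1)$ in $L^1$: the claim is clear for
continuous functions of compact support, these are dense in $L^1$, and
averaging is a contraction. Now scale the source and the lattices so that
$N\nu=1$ and the cubes have side $\ell$.

The function $c_\gamma\circ Q$ is $\Lambda_s$-periodic with mean
$d_s(\gamma)$. It is $O(\rho^2)$, since greedy labels have radius at most
$\rho+b$. Its average on any cube is therefore
$d_s(\gamma)+O(\rho^2/\ell)$, and so
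$E\,c_\gamma(Q(X))=d_s(\gamma)+o(\rho^2)$.

Take any $\alpha$ and $0<r\le\rho$. If $x$ lies in a given cube and
$c_\alpha(Q(x))\le r^2$, then the label of $Q(x)$ has radius at most $r$
and centroid within $O(\rho)$ of the cube. The number of such labels is
at most
\[
(\ell+O(\rho))^L\sum_\tau M_\tau(r)=\ell^LN\big((r/\rho)^n+o(1)\big),
\]
and each accounts for a set of $x$ of volume at most $1/N$. Hence
$\Pr\{c_\alpha(Q(X))>r^2\}\ge1-(r/\rho)^n-o(1)$, uniformly in $\alpha$
and $r$. Integrating against $2r\,dr$ over $(0,\rho]$ gives
$E\,c_\alpha(Q(X))\ge(\frac n{n+2}-o(1))\rho^2=(1-o(1))\,d_s(\gamma)$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:concl}

In the high resolution model, the greedy assignment can lose only where a
shortage of labels at one centroid coexists with a surplus at another.
For a fixed $K$ and lattice shape, counting lattice points confines this
to an interval of radii comparable in length to one sublattice cell. This
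proves asymptotic optimality, with a rate, together with the distortion
formula. For $K=2$ and a centric, $S$-similar sublattice it never
happens, and the assignment is exactly optimal. We have not addressed the
conjecture of \cite{HW} that local adjustments reach the exact optimum
for all $K$ and $N$.

\end{document}
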